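# A One-Sign Proof of the Complexity Bound for Veto-Consensus Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhou, Hu, and Spanos that the Rademacher complexity of a minimum of $M$ function classes is at most twice the sum of their complexities. The usual proof rewrites a minimum with an absolute value, invokes the contraction lemma, and inducts on $M$. Ours does none of these. Its core is a single computation, in which the random sign attached to the vetoing rule chooses between two classifiers and all other signs average out. The argument is self-contained, applies to arbitrary classes, and keeps the constant.

## 1 Introduction

Many classifiers take the smallest of several scores. In Veto-Consensus Multiple Kernel Learning (VCMKL), due to Zhou, Hu, and Spanos (2016), each score has its own kernel, and one negative score is enough to reject a sample. The generalization guarantee of VCMKL rests on an additive bound for its Rademacher complexity. This is Theorem 1 of that paper, the one result proved in its appendix, where it is called the main theorem. It is the theorem whose proof we simplify.

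To see the idea, take score vectors $a,b\in\mathbb R^M$ and let $k$ be the rule that casts the strongest veto in $b$, so that $b_k=\min_j b_j$. Then

$$\min_j a_j-\min_j b_j\le a_k-b_k. \tag{1}$$

A Lipschitz estimate would put a norm on the right, and further work would be needed to remove it. Inequality (1) is already linear and already has the sign we need.

We first state the theorem and compare our proof with the existing ones. For completeness we also treat the parametric dual problem of the same paper, by classical arguments. All proofs are in the Appendix.

## 2 Related Work

Additive bounds for maxima of function classes go back to Koltchinskii and Panchenko (2002). The simplest proof we know is the textbook one (Mohri, Rostamizadeh, and Talwalkar 2012, Lemma 8.1). It applies the contraction lemma (Ledoux and Talagrand 1991, Theorem 4.12) to the identity $2\min\{a,b\}=a+b-|a-b|$, or its analogue for maxima, and then inducts on $M$. Zhou, Hu, and Spanos (2016) and Maximov and Reshetova (2015) take this route too. The contraction lemma has a short proof by Meir and Zhang (2003), which treats one sample at a time by comparing two functions.

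The closest work is the vector contraction inequality of Maurer (2016) and Cortes et al. (2016). It gives each coordinate its own sign and uses Khintchine's inequality, at the cost of a factor $\sqrt2$. Cortes et al. also have a mixed-norm variant that singles out maximizing coordinates. Foster and Rakhlin (2019) obtain a better dependence on $M$, but in terms of worst-case rather than empirical complexities.

We borrow the sample-by-sample replacement from Ledoux–Talagrand and Meir–Zhang. The doubly indexed signs and the splitting over a product class are as in Maurer. Adjoining zero to handle the outer absolute value is standard, and the kernel estimate is that of Bartlett and Mendelson (2002). Our contribution is the direct proof of the replacement step, Lemma 1.

## 3 Problem Formulation

### 3.1 The Classifier and Complexity Bound

Fix samples $x_1,\dots,x_l$ and nonempty classes $\mathcal F_1,\dots,\mathcal F_M$ of real functions. A tuple $f=(f_1,\dots,f_M)\in\prod_j\mathcal F_j$ defines the classifier

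$$g_f(x)=\min_j f_j(x),$$

and $\mathcal G$ is the class of all $g_f$. Throughout, the variables $\sigma$ and $\varepsilon$, with or without indices, are independent uniform signs. As in the VCMKL paper, the empirical Rademacher complexity is

$$\widehat{\mathcal R}(\mathcal F)=E\sup_{h\in\mathcal F}\Big|\frac2l\sum_{i=1}^l\sigma_i h(x_i)\Big|.$$

**Theorem 1.** *For arbitrary classes $\mathcal F_j$,*

$$\widehat{\mathcal R}(\mathcal G)\le 2\sum_{j=1}^M\widehat{\mathcal R}(\mathcal F_j).$$

*In particular, let $\kappa_j$ be positive semidefinite kernels with Gram matrices $K_j$, let $r_j\ge0$, and let $\mathcal F_j=\{x\mapsto\sum_i\alpha_i\kappa_j(x_i,x):\alpha^TK_j\alpha\le r_j^2\}$. Then*

$$\widehat{\mathcal R}(\mathcal G)\le\frac4l\sum_{j=1}^M r_j\sqrt{\operatorname{tr}K_j}.$$

The original statement pairs the constraint $\alpha^TK_j\alpha\le B_j$ with the coefficient $B_j$. For $B_j\ge1$ that version follows by taking $r_j=\sqrt{B_j}$. In general a square is missing from the printed constraint: for $M=l=1$, $K_1=1$ and $B_1=1/16$, the complexity is $1/2$ while the printed bound is $1/4$.

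The factor 2 cannot simply be dropped. Identify functions with their values on three samples, and take $\mathcal F_1=\{(-1,-1,0),(0,-1,-1),(-1,0,1)\}$ and $\mathcal F_2=\{0\}$. Their complexities are $1$ and $0$, whereas $\widehat{\mathcal R}(\mathcal G)=7/6$.

### 3.2 Comparison of Proofs

Table 1 lists the steps of each proof of the first inequality, with the contraction lemmas unfolded.

*Table 1: Comparison of proofs*

| Step | Scalar contraction | Vector contraction | This paper |
|---|---|---|---|
| Remove the outer absolute value | yes | yes | yes |
| Compare two functions, one sample at a time | yes | yes | yes |
| Introduce an inner absolute value, then remove it by exchanging the functions | yes | yes | **no** |
| Bound the mean magnitude of a random sum from below | no | yes | **no** |
| Expand the minimum and bound the pieces separately | yes | no | **no** |
| Induct on $M$ | yes | no | **no** |
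| Resulting constant | $2$ | $2\sqrt2$ | $2$ |

Maurer's proof can be adapted to give the constant 2, by using $\max_j|v_j|\le E|\sum_j\varepsilon_jv_j|$ in place of Khintchine's inequality. It still needs every step in its column. In our proof, the omitted steps are replaced by the choice of $k$ in (1) and the fact that a sign has mean zero.

## 4 The Parametric Dual

This section is independent of Theorem 1, and we claim no novelty for it. It covers the structural and convergence conclusions of Theorems 2–4 in the VCMKL paper, using standard parametric programming (Bemporad et al. 2002; Patrinos and Sarimveis 2010) and subgradient analysis (Nesterov 2004).

With each equality written as two inequalities, the dual problem has the form

$$\mathcal J(\lambda)=\min\{\tfrac12\alpha^TQ\alpha: C\alpha\le b(\lambda)\}.$$

Here $b$ is affine and $\lambda$ lies in a product $\Delta$ of simplices. We assume $Q\succ0$, as the original formulas require. Let $\Lambda\subseteq\Delta$ be the set of feasible parameters, assumed nonempty, and let $\alpha^*(\lambda)$ be the minimizer. The critical region $CR_A$ consists of the $\lambda\in\Lambda$ for which $A$ is exactly the set of rows active at $\alpha^*(\lambda)$.

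**Theorem 2.**

1. *The nonempty critical regions partition $\Lambda$ into finitely many polyhedra, with strict inequalities allowed. On $CR_A$,*
$$\alpha^*(\lambda)=z_A(\lambda):=Q^{-1/2}(C_AQ^{-1/2})^\dagger\, b_A(\lambda),$$
*where $\dagger$ denotes the pseudoinverse.*
2. *The map $\alpha^*$ is continuous and piecewise affine. The value $\mathcal J$ is continuous, convex and piecewise quadratic, hence differentiable almost everywhere relative to the affine hull of $\Lambda$.*
3. *Let $B,G>0$, with $\mathcal J$ being $G$-Lipschitz and $\Lambda$ lying within distance $B$ of $\lambda^1\in\Lambda$. Then $\mathcal J$ has a subgradient of norm at most $G$ at every point. For any such subgradients $s^t$ at $\lambda^t$, the iterates $\lambda^{t+1}=\operatorname{Proj}_\Lambda(\lambda^t-\tau s^t)$ with $\tau=B/(G\sqrt n)$ satisfy*
$$\min_{t\le n}\mathcal J(\lambda^t)-\min_\Lambda\mathcal J\le BG/\sqrt n.$$

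This differs from the printed statements in three ways. Non-degeneracy is not assumed. The pseudoinverse formula and the region description in the proof take the place of the printed block formulas. The projection is onto $\Lambda$, because the dual can be infeasible elsewhere in $\Delta$.

Part 3 concerns the minimum of $\mathcal J$ only. The inner primal problem has value $-\mathcal J(\lambda)$, so training calls for *maximizing* $\mathcal J$, and part 3 does not give a global optimum of the training objective. Later work (Zhou, Kang, and Spanos 2017) treats such problems as convex maximization.

## 5 Conclusion and Discussion

The complexity bound for VCMKL follows from inequality (1) and one pass over the samples. The same proof covers any voting rule $\phi:\mathbb R^M\to\mathbb R$ that is coordinatewise nondecreasing and satisfies $\phi(0)=0$ and $\phi(a+t\mathbf 1)=\phi(a)+t$. Indeed, $\phi(a)-\phi(b)\le a_k-b_k$ when $k$ maximizes $a_k-b_k$, and this is all that Lemma 1 uses. For example, Theorem 1 holds unchanged when rejection requires any prescribed number of vetoes.

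## 6 Appendix

### Proof of Theorem 1

Every expectation below is a finite average, and suprema may equal $+\infty$. Suprema over $f$ range over $\prod_j\mathcal F_j$.

**Lemma 1.** *For every point $x$ and every real function $u$ of the tuple $f$,*

$$E\sup_f\big[u(f)+\sigma g_f(x)\big]\le E\sup_f\Big[u(f)+\sum_j\varepsilon_jf_j(x)\Big].$$

*Proof.* Fix tuples $p,q$ and an index $k$ with $q_k(x)=g_q(x)$. On the right-hand side, try $f=p$ if $\varepsilon_k=1$ and $f=q$ if $\varepsilon_k=-1$. This choice is independent of the other signs, so their terms have mean zero. The right-hand side is therefore at least

$$\frac{u(p)+p_k(x)}2+\frac{u(q)-q_k(x)}2\;\ge\;\frac{u(p)+g_p(x)}2+\frac{u(q)-g_q(x)}2 .$$

The supremum of the last expression over $p$ and $q$ is the left-hand side. □

Adjoin the zero function to each $\mathcal F_j$. This leaves $\widehat{\mathcal R}(\mathcal F_j)$ unchanged and can only enlarge $\mathcal G$. Put $S_f=\sum_i\sigma_ig_f(x_i)$. Now $\sup_fS_f$ and $\sup_f(-S_f)$ are nonnegative and have the same distribution, so

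$$E\sup_f|S_f|\le2E\sup_fS_f.$$

For $i=1,\dots,l$ in turn, replace the term $\sigma_ig_f(x_i)$ of $S_f$ by $\sum_j\varepsilon_{ij}f_j(x_i)$. No replacement decreases the expected supremum: condition on the signs of the other samples, and apply Lemma 1 with $u$ the sum of their current terms. Hence

$$E\sup_fS_f\le E\sup_f\sum_j\sum_i\varepsilon_{ij}f_j(x_i)=\sum_jE\sup_{f_j\in\mathcal F_j}\sum_i\varepsilon_{ij}f_j(x_i)\le\frac l2\sum_j\widehat{\mathcal R}(\mathcal F_j).$$

The last two displays prove the first inequality.

For the kernel classes, write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_l)^T$. Cauchy–Schwarz gives $|\boldsymbol\sigma^TK_j\alpha|\le r_j\sqrt{\boldsymbol\sigma^TK_j\boldsymbol\sigma}$. By concavity of the square root,

$$\widehat{\mathcal R}(\mathcal F_j)\le\frac{2r_j}l\sqrt{E\,\boldsymbol\sigma^TK_j\boldsymbol\sigma}=\frac{2r_j}l\sqrt{\operatorname{tr}K_j},$$

and the second inequality follows. ∎

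### Proof of Theorem 2

*Part 1.* A feasible $\alpha$ with active set $A$ is optimal exactly when $d^TQ\alpha\ge0$ for all $d$ in the cone $T_A=\{d:C_Ad\le0\}$. Necessity follows by taking a small step along $d$. Sufficiency follows from convexity, since $\alpha'-\alpha\in T_A$ for every feasible $\alpha'$. This direction remains valid if further rows are active.

Taking $\pm d\in\ker C_A$ shows that the optimum is $Q$-orthogonal to $\ker C_A$. It is therefore the solution of $C_A\alpha=b_A(\lambda)$ of least $Q$-norm, which is $z_A(\lambda)$.

Minkowski's theorem says that a cone defined by finitely many homogeneous linear inequalities is finitely generated (Schrijver 1986, Corollary 7.1a). Let the columns of $D_A$ generate $T_A$. Then $\alpha^*=z_A$ on the compact polyhedron

$$P_A=\{\lambda\in\Delta: Cz_A(\lambda)\le b(\lambda),\ \ C_Az_A(\lambda)=b_A(\lambda),\ \ D_A^TQz_A(\lambda)\ge0\}.$$

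Making the feasibility inequalities outside $A$ strict gives $CR_A$. Each $\lambda\in\Lambda$ has exactly one active set, so these regions partition $\Lambda$.

*Part 2.* The finitely many compact sets $P_A$ have union $\Lambda$, and $\alpha^*$ is affine on each. Thus $\Lambda$ is compact, $\alpha^*$ is continuous, and $\mathcal J$ is continuous and piecewise quadratic. For $\theta\in[0,1]$, the point $\theta\alpha^*(\lambda)+(1-\theta)\alpha^*(\mu)$ is feasible at $\theta\lambda+(1-\theta)\mu$. Hence $\Lambda$ and $\mathcal J$ are convex.

*Part 3.* Work in the affine hull of $\Lambda$. The $P_A$ with nonempty interior cover $\Lambda$, since their union is closed and dense in it. In the interior of such a $P_A$, the gradient of $\frac12z_A^TQz_A$ is a subgradient of $\mathcal J$ of norm at most $G$. Both properties extend to all of $P_A$ by continuity.

Let $\lambda^*$ minimize $\mathcal J$. Projection onto $\Lambda$ does not increase the distance to $\lambda^*$, so

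$$\|\lambda^{t+1}-\lambda^*\|^2\le\|\lambda^t-\lambda^*\|^2-2\tau\big(\mathcal J(\lambda^t)-\mathcal J(\lambda^*)\big)+\tau^2G^2.$$

Summing over $t\le n$ bounds the smallest gap by $B^2/(2\tau n)+\tau G^2/2=BG/\sqrt n$. ∎
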